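# A Short Proof of the Generalization Bound for Locally Elastic Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds control the generalization error of an algorithm through its response to a change in one training example. Deng, He and Su (2021) introduced *locally elastic stability* and proved an exponential bound in which the worst-case response is replaced by an average one. Their proof combines a covering argument with a delicate analysis of a split martingale. We give a self-contained one-page proof of their theorem. Its main step is that a certain piecewise translation of a Gaussian vector is one-to-one on a set of probability at least one half. The inequalities of Jensen and Markov do the rest. The proof covers the original constants and range of sample sizes, and it needs no Lipschitz condition and no assumption on the sample space. It also recovers the logarithm-free bound for uniform stability of Nguyen-Cung and Nguyen (2026a).

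## 1 Introduction

A learning algorithm is scored on the same examples it was trained on, so its empirical risk is not an average of independent terms. Algorithmic stability limits this dependence by asking that no single example influence the output too much. The approach goes back at least to Devroye and Wagner (1979). Bousquet and Elisseeff (2002) made it general by showing that *uniform stability* implies exponential generalization bounds. If deleting one of $m$ examples changes the loss by at most $M_\beta/m$, their bound has a term of order $M_\beta/\sqrt m$.

The worst-case sensitivity $M_\beta$ can far exceed the typical one. Deng, He and Su (2021) therefore let the sensitivity depend on the deleted example and on the test point. Their main theorem says that, for large $m$, an average sensitivity can take the place of $M_\beta$. This paper gives a short proof of that theorem.

### 1.1 A Motivating Example

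Let the examples be uniform on $\{-1,1\}$, with sample mean $\bar z$. Fix $K>0$, let the algorithm output the number $f$ obtained by clipping $K\bar z$ to $[-1,1]$, and take the loss $(1-fz)/2$. Deleting an example changes the loss by at most $K/m$. With this sensitivity, both bounds above have a term of order $K/\sqrt m$.

The actual gap between population and empirical risk is $f\bar z/2\le K\bar z^2/2$. By Hoeffding's inequality, this is at most $K\log(2/\delta)/m$ with probability at least $1-\delta$. So the sensitivity enters only at order $1/m$. If this can be shown in general, the theorem of Deng, He and Su follows without averaging any sensitivities.

### 1.2 Our Contribution

We show it by a direct argument. The signs of a Gaussian vector select the training set from $m$ pairs of examples, and we shift that vector by the resulting loss differences. Stability makes the shift one-to-one on a fixed set of probability at least $1/2$. The shifted density therefore has integral at most one over that set, which gives the exponential moment bound we need.

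The complete proof is Appendix A. It uses no martingale, covering argument or centering decomposition, and it quotes no concentration theorem. The contribution is this proof: both the theorem and the rate through which we reach it are known.

### 1.3 Related Work

Feldman and Vondrák (2018, 2019) first showed that the stability term of Bousquet and Elisseeff can be reduced. For uniform stability $\gamma$, Bousquet, Klochkov and Zhivotovskiy (2020) obtained a term of order $\gamma\log m\log(1/\delta)$ and asked whether $\log m$ is needed. Nguyen-Cung and Nguyen (2026a) removed it, and later gave Hilbert-valued extensions and matching lower bounds (2026b). In another direction, Abou-Moustafa and Szepesvári (2019) prove exponential bounds under distribution-dependent stability, and Combes (2015) extends McDiarmid's inequality to differences that are bounded only on a likely set.

The closest work is Nguyen-Cung and Nguyen (2026a). They also select examples from pairs by random signs, and their Lemma 3 bounds the expected number of fixed points of a random threshold map on the cube. Its combinatorial core is that $k$ sign disagreements force $k$ independent variables into windows of width $O(k/m)$, which is unlikely enough to offset a factor $\binom mk$. Our proof rests on the same observation, and the credit for it is theirs. What we add is its use as an injectivity statement for a Gaussian shift, which applies directly to the uncentered losses.

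The other ingredients are classical. The ghost sample is from Vapnik and Chervonenkis (1971), in the paired form also used by Steinke and Zakynthinou (2020). Passing from signs to Gaussians by Jensen's inequality is standard (Ledoux and Talagrand, 1991). Our change of variables is an elementary case of the formula for anticipating Gaussian shifts (Ramer, 1974; see Üstünel, 2010). Events on which order statistics stay above a line go back to Daniels (1945).

## 2 Locally Elastic Stability

Let $\mathcal D$ be a distribution on a measurable space $\mathcal Z$. An algorithm maps a training set $S=(z_1,\dots,z_m)$ to a hypothesis $\mathcal A_S$. Its loss at $z$ is $l(\mathcal A_S,z)$, which we take to be measurable in $(S,z)$. We write $S^{-i}$ for $S$ with $z_i$ deleted.

**Definition 2.1** (Deng, He and Su, 2021). The algorithm has *locally elastic stability* $\beta_m(\cdot,\cdot)$ if
$$|l(\mathcal A_S,z)-l(\mathcal A_{S^{-i}},z)|\le\beta_m(z_i,z)$$
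whenever $m\ge2$, $S\in\mathcal Z^m$, $1\le i\le m$ and $z\in\mathcal Z$.

Uniform stability is the case where each $\beta_m$ is a constant function.

## 3 Generalization Bounds

**Assumption 3.1.** There are constants $M_l,M_\beta>0$ such that $0\le l\le M_l$ and $\beta_m(z',z)=\beta(z',z)/m$, where $0\le\beta\le M_\beta$.

Deng, He and Su also require $\mathcal Z$ to be bounded and finite-dimensional and $\beta$ to be Lipschitz in its first argument. We do not use these conditions. For $S\sim\mathcal D^m$, put
$$\Delta(\mathcal A_S)=\mathbb E_z\,l(\mathcal A_S,z)-\frac1m\sum_{i=1}^m l(\mathcal A_S,z_i),\qquad B=\sup_{z'\in\mathcal Z}\mathbb E_z\,\beta(z',z),$$
where $\mathbb E_z$ averages over $z\sim\mathcal D$.

**Theorem 3.1.** *Suppose that an algorithm has locally elastic stability $\beta_m$ and that Assumption 3.1 holds. For every $m\ge2$ and $0<\delta<1$, with probability at least $1-\delta$,*
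$$\Delta(\mathcal A_S)\le 2M_l\sqrt{\frac{\log(2/\delta)}m}+\frac{41M_\beta\log(2/\delta)}m.\tag{1}$$
*Consequently, for every $\eta>0$ and every $m\ge2$ satisfying*
$$m\ge211\,(M_\beta/\eta)^2\log(2/\delta),\tag{2}$$
*with probability at least $1-\delta$,*
$$\Delta(\mathcal A_S)\le\frac{2B}m+2(2B+\eta+M_l)\sqrt{\frac{2\log(2/\delta)}m}.\tag{3}$$

Inequality (3), for sufficiently large $m$, is Theorem 3.1 of Deng, He and Su.

**Remark 3.1** (No sample size is lost). Put $s=\sqrt{\log(2/\delta)/m}$, $M=2(M_\beta+B+M_l)$ and $\tilde M=2(2B+\eta+M_l)$. The explicit conditions on $m$ that accompany the original theorem include
$$2\sqrt2\,s\,M/\tilde M\le\eta^2/(128M_\beta^2).$$
If $\sqrt2\,s\tilde M\ge M_l$, then (3) holds surely, because $\Delta(\mathcal A_S)\le M_l$. Otherwise $M\ge2M_l>2\sqrt2\,s\tilde M$, and the condition gives $8s^2\le\eta^2/(128M_\beta^2)$. This is (2) with $1024$ in place of $211$. Thus (3) holds throughout the original range. Unlike the original conditions, (2) involves neither a dimension nor a Lipschitz constant.

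## 4 Comparisons with Other Proofs and Bounds

### 4.1 The Original Proof

Deng, He and Su use an $\varepsilon$-net to show that empirical averages of $\beta(z',\cdot)$ are close to their means uniformly in $z'$. They split each Doob martingale difference according to whether this holds. The good part is handled by Hoeffding's lemma, and the bad part by a recursive decomposition over conditional probabilities of failure. All of this serves to replace $M_\beta$ by $B$ in the martingale increments. Our proof never considers those increments, so none of these steps arises.

Some condition on $m$ is unavoidable in (3), as the following example shows. The example is not used in the proof.

**Example 4.1.** Let $\mathcal D$ be uniform on $[0,1]$ and let $K\ge2$ be an integer. Put $\psi(u)=(1-2K|u|)_+$ and $c_m=\min\{1,K/m\}$. Take $l(f,z)=f(z)$ and
$$\mathcal A_S(z)=1-c_m\max_{i\le m}\psi(z-z_i).$$
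We have $c_m\le K/m$ and $0\le c_{m-1}-c_m\le1/m$. So we may take $M_l=1$ and the Lipschitz function $\beta(z',z)=1+K\psi(z-z')$. Since $\int\psi=1/(2K)$, we get $B\le3/2$.

At $m=K$ the empirical risk is $0$ and the population risk is at least $1/2$. For fixed $\eta$ and $\delta$, however, the right side of (3) tends to $0$ as $K\to\infty$.

### 4.2 Proofs Through Uniform Stability

One can also reach (3) by splitting the gap into an independent sum and a remainder, and applying Hoeffding's inequality to the sum. The difficulty then lies in the remainder, for which the following estimates are available.

- A second-moment estimate, as in Feldman and Vondrák (2018), leads to a threshold for $m$ that is polynomial in $1/\delta$. It misses the logarithmic range of the original theorem.
- Bousquet, Klochkov and Zhivotovskiy (2020) use nested dyadic partitions, with the McDiarmid and Marcinkiewicz–Zygmund inequalities at each level. This costs a factor $\log m$.
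- Nguyen-Cung and Nguyen (2026a) obtain the order of (1). They pass to doubly centered functions and count fixed points through a second factorial moment. They then control a quadratic term by the Poincaré and McDiarmid inequalities, and bound a centering defect created by symmetrization.
- Nguyen-Cung and Nguyen (2026b) use the Hoeffding decomposition, a weak-type estimate and Marcinkiewicz interpolation.

The last three papers prove general moment inequalities that we do not claim to recover. For Theorem 3.1, however, the split is unnecessary: one change of variables produces both terms of (1).

## 5 Conclusion and Future Work

The generalization bound for locally elastic stability follows from the injectivity of a Gaussian shift. Deng, He and Su asked whether their sample size requirement can be removed. Example 4.1 shows that it cannot be removed from (3) as written, while (1) is a substitute valid for all $m\ge2$.

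The leading term of (1) does not involve the sensitivity. A natural next question is how far the coefficient $M_\beta$ in the second term can be reduced when $\beta(z',z)$ is small for most pairs.

## Appendix A: Technical Details

The theorem follows from one exponential moment bound.

**Lemma A.1.** *Under the hypotheses of Theorem 3.1, for $0<\lambda\le1/(41M_\beta)$,*
$$\mathbb E\,e^{\lambda m\Delta(\mathcal A_S)}\le2e^{m\lambda^2M_l^2}.$$

**Proof of Theorem 3.1.** Put $s=\sqrt{\log(2/\delta)/m}$ and define $\lambda$ by $1/\lambda=M_l/s+41M_\beta$. By Lemma A.1 and Markov's inequality, outside an event of probability at most $2e^{-ms^2}=\delta$,
$$\Delta(\mathcal A_S)\le\lambda M_l^2+s^2/\lambda\le2M_ls+41M_\beta s^2.$$
This is (1). Under (2) we have $41M_\beta s\le2\sqrt2\,\eta$, because $41^2\le8\cdot211$. The bound is then at most $2\sqrt2\,(M_l+\eta)s$, which gives (3) since $B\ge0$. $\square$

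### A.1 Proof of Lemma A.1

**A Gaussian event.** Let $W$ be a standard Gaussian vector in $\mathbb R^m$, let $X=\operatorname{sgn}W$ be its vector of signs, and define
$$\Omega=\Big\{w\in\mathbb R^m:\ \text{for each }k=1,\dots,m,\text{ fewer than }k\text{ coordinates satisfy }|w_i|\le\tfrac k{8m}\Big\}.$$
Since $\mathbb P(|W_1|\le u)\le0.8u$ and $\binom mk\le(em/k)^k$, a union bound gives
$$\mathbb P(W\notin\Omega)\le\sum_{k=1}^m\binom mk\Big(\frac k{10m}\Big)^k\le\sum_{k\ge1}\Big(\frac e{10}\Big)^k<\frac12.\tag{4}$$
Increasing $|w_i|$ keeps a point in $\Omega$. So, given the other coordinates, conditioning on $W\in\Omega$ only imposes a lower bound on $|W_i|$. Hence
$$\mu:=\mathbb E\big[\,|W_i|\ \big|\ W\in\Omega\big]\ge\mathbb E|W_i|=\sqrt{2/\pi}.\tag{5}$$
By symmetry, $\mu$ does not depend on $i$.

**Lemma A.2.** *Let $a:\{-1,1\}^m\to\mathbb R^m$ satisfy $\|a(x)-a(y)\|_\infty\le k/(8m)$ whenever $x$ and $y$ differ in $k$ coordinates. Then*
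$$\mathbb E\Big[\mathbf 1_{\{W\in\Omega\}}\exp\Big(\langle W,a(X)\rangle-\tfrac12\|a(X)\|_2^2\Big)\Big]\le1.$$

*Proof.* We claim that $T(w)=w-a(\operatorname{sgn}w)$ is one-to-one on $\Omega$. Let $w,w'\in\Omega$ satisfy $T(w)=T(w')$, and suppose their signs differ in exactly $k$ coordinates. In each of these $k$ coordinates,
$$|w_i|\le|w_i-w_i'|=|a_i(\operatorname{sgn}w)-a_i(\operatorname{sgn}w')|\le\frac k{8m}.$$
The definition of $\Omega$ forces $k=0$, and then $w=w'$.

Thus $T$ translates the parts of $\Omega$ in the different orthants onto disjoint sets. If $\varphi$ is the density of $W$, it follows that
$$\int_\Omega\varphi(T(w))\,dw=\int_{T(\Omega)}\varphi(w)\,dw\le1.$$
This is the stated inequality, because $\varphi(w-v)=\varphi(w)\exp(\langle w,v\rangle-\frac12\|v\|_2^2)$. $\square$

**Choosing the shift.** Draw $2m$ independent examples $z_1^{\pm},\dots,z_m^{\pm}$ from $\mathcal D$, independently of $W$. For $x\in\{-1,1\}^m$, let $S_x=(z_1^{x_1},\dots,z_m^{x_m})$ and
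$$a_i(x)=\frac\lambda\mu\Big(l(\mathcal A_{S_x},z_i^-)-l(\mathcal A_{S_x},z_i^+)\Big).$$
Replacing one training example is a deletion followed by an insertion, so it changes the loss at any fixed point by at most $2M_\beta/m$. By (5), $41\mu>32$ and $2\mu^2>1$. Hence, if $x$ and $y$ differ in $k$ coordinates,
$$\|a(x)-a(y)\|_\infty\le\frac{4\lambda M_\beta k}{\mu m}\le\frac k{8m},\qquad\text{and}\qquad\tfrac12\|a(x)\|_2^2\le m\lambda^2M_l^2.$$
Apply Lemma A.2 with the $2m$ examples fixed, average over them, and use (4). This gives
$$\mathbb E\big[e^{\langle W,a(X)\rangle}\ \big|\ W\in\Omega\big]\le2e^{m\lambda^2M_l^2}.\tag{6}$$

**Averaging out the ghost sample.** Write $S=S_X=(z_1,\dots,z_m)$ and $S'=S_{-X}=(z_1',\dots,z_m')$. Given any value of $W$, these are two independent samples from $\mathcal D^m$. So $S$, $S'$ and $W$ are mutually independent. For either sign of $W_i$,
$$W_i\,a_i(X)=\frac\lambda\mu\,|W_i|\,\big(l(\mathcal A_S,z_i')-l(\mathcal A_S,z_i)\big).$$
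Summing over $i$ and using the definition of $\mu$, we get
$$\mathbb E\big[\langle W,a(X)\rangle\ \big|\ S,\ W\in\Omega\big]=\lambda m\Delta(\mathcal A_S).$$
By Jensen's inequality and the independence of $S$ and $W$, the left side of (6) is at least $\mathbb E\,e^{\lambda m\Delta(\mathcal A_S)}$. This proves Lemma A.1. $\square$
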